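\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\WW}{\mathsf{W}_2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Base}{\mathsf{BaseSampler}}
\newcommand{\Signed}{\mathsf{SignedTiltSampler}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Steering diffusion models with low-rank rewards of any sign:\\ running time and score precision}
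\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a diffusion model means sampling from $p^\star(x)\propto p(x)\exp(\rr(x))$, where $\rr$ is a reward and $p$ is known only through its scores. Moitra, Risteski and Rohatgi gave polynomial-time samplers for positive semi-definite quadratic rewards of constant rank, and later for convex rewards of constant rank. They expected negative semi-definite rewards to be intractable, even with polynomially bounded norm.

We show that convexity is not needed. In the same model, every quadratic reward of constant rank and polynomial norm admits a polynomial-time sampler. So does every Lipschitz function of a constant number of linear forms, with polynomial Lipschitz constant. The running time is polylogarithmic in the inverse accuracy. The algorithm combines linear tilts with coefficients of both signs, and computes their normalization constants precisely enough to survive the cancellation.

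The sign of the reward determines how precise the scores must be. For a rank-one quadratic reward of magnitude $D^2$, inverse-polynomial uniform error suffices in the positive case. In the negative case, error $\exp(-\Theta(D^2))$ is both sufficient and necessary for a polynomial number of queries.
\end{abstract}

\section{Introduction}

A pre-trained diffusion model is often asked for samples that it was not trained to produce, such as samples that agree with a measurement or that score well on a design criterion. Many such requests have a common form. There is a \emph{base distribution} $p$ on $\R^d$, available through the scores of its Gaussian smoothings, and a \emph{reward} $\rr$. The goal is to sample from the \emph{tilted distribution}
\[p^\star(x)\propto p(x)\exp(\rr(x)).\]

Moitra, Risteski and Rohatgi \cite{MRRa} studied quadratic rewards $\rr(x)=x^\top Ax+b^\top x$, assuming exact scores and that $p$ is supported in a ball of radius $C$. Their main theorem treats $\rr(x)=\frac12\norm{Lx}^2$, where $L$ has $r$ rows and $\norm{Lx}\le D$ on the support. It reaches Wasserstein error $\epsilon$ in time
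\begin{equation}\label{eq:old}
\poly(d,C,\norm L,D^r,r^r,\epsilon^{-r}).
\end{equation}
In \cite{MRRb} they extended this to rewards $F(Lx)$ with $F$ convex and $\Lambda$-Lipschitz, in time
\begin{equation}\label{eq:convex}
\poly\bigl(d,r,C,\Lambda,\norm L,\epsilon^{-1},(1+4\Lambda C\norm L)^r\bigr).
\end{equation}

Neither result covers posterior sampling from a single linear measurement with Gaussian noise, because that reward is concave. For negative semi-definite $A$ of rank one, \cite{MRRa} proves NP-hardness, but with exponentially large entries. That paper leaves open whether time polynomial in $\norm A$ is possible, and considers it unlikely. Both papers also leave open the effect of score errors. We settle the first question, and find that its answer depends on the second.

\subsection{Contributions}

\paragraph{Low-rank rewards of any sign admit an efficient sampler (Section~\ref{sec:main}).}
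Let $A$ be any symmetric matrix of rank $r$, and put $\beta=1+C^2\norm A$. We sample from $p^\star$ in time
\[2^{O(r)}\beta^{r}\poly(d,\beta,\log(C/\epsilon)).\]
This answers the question of \cite{MRRa}. In particular, for every bounded prior, posterior sampling from $O(1)$ linear measurements with inverse-polynomial Gaussian noise takes polynomial time. For $F(Lx)$ with an \emph{arbitrary} $\Lambda$-Lipschitz $F$, we obtain time $(2+\Lambda C\norm L)^{O(r)}\poly(d,\log(C/\epsilon))$. This removes convexity from \eqref{eq:convex} and improves its dependence on $\epsilon$ exponentially.

\paragraph{Positive-definite rewards admit a faster, robust sampler (Section~\ref{sec:main}).}
The same theorem improves \eqref{eq:old} to
\[2^{O(r)}(1+D/\sqrt r)^r\poly\bigl(d,D,\log(C(1+\norm L)/\epsilon)\bigr).\]
For constant $r$, it tolerates adversarial score errors of inverse-polynomial size.

\paragraph{Negative-definite rewards require precise scores (Section~\ref{sec:lower}).}
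For a negative rank-one reward of magnitude $D^2$, our sampler uses $O(D^2)$ bits of each score, up to additive logarithmic terms. This is optimal: if the scores have uniform error $e^{-D^2/4}$, then $e^{\Omega(D^2)}$ queries can be necessary. The intractability expected in \cite{MRRa} therefore does hold, unconditionally, for approximate oracles. For positive rewards of fixed rank $r$ and inverse-polynomial score error, we show that the optimal dependence of the query complexity on $D$ is $D^{r\pm O(1)}$. Finally, even with exact scores, the Exponential Time Hypothesis forces an exponent linear in $r$ for either sign (Appendix~\ref{sec:eth}).

\subsection{Related work}

We build directly on \cite{MRRa,MRRb}. From the first we take the fact that a linear tilt only shifts the argument of the score, the telescoping of normalization constants, and the use of the Hubbard--Stratonovich transform. From the second we take the plan of bounding $e^{\rr}$ by a coarse sum of exponentials and correcting by rejection sampling. Both papers use positive coefficients, so their proposals are mixtures and their rewards must be essentially convex. Our proposals are not mixtures, and we sample them by computing their scores. The Hubbard--Stratonovich approach was used earlier for low-rank Ising models by Koehler, Lee and Risteski \cite{KLR}, whose running time is exponential in the trace of the negative part.

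For general linear measurements, diffusion posterior sampling is intractable \cite{GJPPX,BH}. Positive results restrict the signal-to-noise ratio \cite{BH}, restrict the prior \cite{XGP}, or weaken the notion of approximation \cite{PRSS}.

Diffusion samplers with polylogarithmic dependence on the accuracy are due to Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} and to Gatmiry, Chen and Salim \cite{GCS}. Theorem~\ref{thm:base} is a version of their results. We reprove it in the form we need, following the rejection sampling approach of \cite{CCDR}. Our estimate for normalization constants uses the principle behind Barvinok's method \cite{Bar}: the logarithm of a partition function with no nearby complex zeros is close to a low-degree polynomial.

Xun and Price \cite{XP} prove query lower bounds for untilted sampling from approximate scores. Our query lower bounds hide a point in a spherical cap, a standard device in oracle lower bounds for convex bodies \cite{BGKKLS}. The reduction in Appendix~\ref{sec:eth} encodes vertices on a circle, as in the parameterized hardness of norm maximization \cite{KKW}. See \cite{Das,DJ} for recent hardness results on the related problem over zonotopes.

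\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and operator norms, $B_d(R)$ for the closed ball of radius $R$ about the origin, and $\WW$ for the Wasserstein-2 distance. As in the earlier work, upper bounds count operations on real numbers. Elementary functions, uniform and Gaussian draws, and oracle calls have unit cost.

\paragraph{Formal setting.}
For $\sigma\in(0,1)$, let $p_\sigma$ be the law of $\sqrt{1-\sigma^2}X+\sigma G$, where $X\sim p$ and $G\sim\mathcal N(0,I_d)$ are independent. Let $s_\sigma=\nabla\log p_\sigma$. The next two assumptions are in force throughout.

\begin{assumption}[Boundedness]
$\supp(p)\subseteq B_d(C)$ for a known $C\ge1$.
\end{assumption}

\begin{assumption}[$\delta$-accurate score oracle]
We can evaluate a fixed measurable function $\hat s$ such that $\norm{\hat s_\sigma(x)-s_\sigma(x)}\le\delta$ for all $\sigma\in(0,1)$ and $x\in\R^d$.
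\end{assumption}

The model of \cite{MRRa,MRRb} is the case $\delta=0$. It is convenient to reparametrize the oracle.

\begin{definition}[Denoiser]
For a compactly supported distribution $q$, $t>0$ and $v\in\R^d$, let
\[q_{t,v}(dx)\propto e^{\ip vx-t\norm x^2/2}q(dx),\qquad m_q(t,v):=\E_{X\sim q_{t,v}}[X].\]
\end{definition}

Put $\sigma=(1+t)^{-1/2}$ and $\lambda_t=\sqrt{t(1+t)}$. Expanding the Gaussian kernel gives
$p_\sigma(x)\propto e^{-(1+t)\norm x^2/2}\,\E_p\, e^{\lambda_t\ip xX-t\norm X^2/2}$.
Differentiating the logarithm gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
s_\sigma(x)=\lambda_t\,m_p(t,\lambda_tx)-(1+t)x.
\end{equation}
So one oracle call determines $m_p(t,v)$ to within $\delta/\sqrt t$, for any $v$. Conversely, an accurate denoiser suffices for sampling.

\begin{theorem}[cf.\ \cite{CCDR}]\label{thm:base}
There are a constant $c_0\ge1$ and an algorithm $\Base$ with the following guarantee. Let $\supp(q)\subseteq B_d(C)$, $\eta\in(0,1/2)$ and $t_0=(\eta/(2C))^2$. Suppose that $\hat m$ is measurable and
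\[\norm{\hat m(t,v)-m_q(t,v)}\le(\eta/(dC))^{c_0}\qquad\text{for all }t\ge t_0,\ v\in\R^d.\]
Then $\Base(\hat m,\eta,C)$ outputs $\hat X\in B_d(C)$, which can be coupled with $X\sim q$ so that $\Pr[\norm{\hat X-X}>\eta]\le\eta$. It uses $d\polylog(dC/\eta)$ calls to $\hat m$ and $d^2\polylog(dC/\eta)$ further time.
\end{theorem}

The proof is in Appendix~\ref{sec:baseproof}.

\section{Steering with signed sums of linear tilts is tractable}\label{sec:signed}

In this section we reduce steering to a problem in approximation theory. It suffices to approximate $e^\rr$ multiplicatively by a short sum of exponentials, even one with enormous cancellation.

\begin{definition}[Signed envelope]
Let $N,H,U,\kappa,\rho\ge1$. A \emph{signed envelope} for $\rr$ with these parameters is a function $w(x)=\sum_{j=1}^Nc_je^{\ip{u_j}x}$, with $c_j\in\R$ and $\norm{u_j}\le U$, such that for all $x\in\supp(p)$,
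\[e^{\rr(x)}\le w(x)\le\rho e^{\rr(x)},\qquad \sum_j|c_j|e^{\ip{u_j}x}\le\kappa\, w(x),\qquad \max_j|\ip{u_j}x|\le H.\]
\end{definition}

The parameter $\kappa$ measures the cancellation. It enters the running time only through its logarithm.

\begin{theorem}\label{thm:signed}
There is a constant $c_1$ such that the following holds. Let $\rr$ be $U$-Lipschitz on $B_d(C)$, with a given signed envelope $w$. Let $b\in\R^d$, $\epsilon\in(0,1/2)$ and $\Gamma=dCU\kappa\rho/\epsilon$. If $\delta\le\Gamma^{-c_1}$, then the output law of $\Signed$ (Algorithm~\ref{alg}) is within $\epsilon$ in $\WW$ of $p^\star(dx)\propto e^{\rr(x)+\ip bx}p(dx)$. The algorithm uses $\rho NHd\polylog(H\Gamma)$ score queries, $O(\rho\log\Gamma)$ evaluations of $\rr$, and $\rho NH\poly(d,\log(H\Gamma))$ further time.
\end{theorem}

\begin{algorithm}[t]
\caption{$\Signed$: steering with a signed envelope}\label{alg}
\begin{algorithmic}[1]
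\State \textbf{input:} oracle $\hat s$, reward $\rr$, vector $b$, envelope $w$ with its parameters, norm bound $C$, tolerance $\epsilon$.
\State Set $J:=\lceil\rho\log(16C^2/\epsilon^2)\rceil$, $\ \eta:=\epsilon^2/(96C^2J\kappa U)$, $\ \delta_1:=(\eta/(dC))^{c_0}/(32CU\kappa)$.
\State Let $\hat m(t,v)$ be the estimate of $m_p(t,v+b)$ obtained from $\hat s$ through \eqref{eq:tweedie}.
\State Let $\hat m_q$ be the function built from $\hat m$, $w$ and $\delta_1$ in Lemma~\ref{lem:denoiser}.
\For{$i=1,\dots,J$}
\State $\hat X_i\gets\Base(\hat m_q,\eta,C)$.
\State With probability $a(\hat X_i)$, where $a:=e^{\rr}/\max\{w,e^{\rr}\}$, \textbf{return} $\hat X_i$.
\EndFor
\State \textbf{return} $0$.
\end{algorithmic}
\end{algorithm}

The proposal distribution is $q(dx)\propto w(x)p(dx)$. By linearity of expectation, its denoiser is
\begin{equation}\label{eq:mq}
m_q(t,v)=\frac{\E_{p_{t,v}}[Xw(X)]}{\E_{p_{t,v}}[w(X)]}=\frac{\sum_jc_jR_j\,m_p(t,v+u_j)}{\sum_jc_jR_j},\qquad R_j:=\E_{p_{t,v}}e^{\ip{u_j}X}.
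\end{equation}
To use this formula we need each $R_j$ with relative error well below $1/\kappa$. Monte Carlo estimation would cost $\poly(\kappa)$, which is exponential in our application. We integrate the denoiser numerically instead, at a cost logarithmic in $\kappa$.

\subsection{Computing the denoiser of the proposal}

Let $(s_i,\omega_i)_{i=1}^k$ be Fej\'er's first quadrature rule on $[0,1]$ \cite{DR}. Its nodes are $s_i=\frac12(1+\cos\frac{(2i-1)\pi}{2k})$. Its weights are explicit trigonometric sums, are positive, and sum to one. It integrates every polynomial of degree less than $k$ exactly.

\begin{lemma}\label{lem:quad}
Let $W$ be a bounded real random variable with $\E e^{3|W|}\le3/2$, and let $\psi(s)=\log\E e^{sW}$. If $|g_i-\psi'(s_i)|\le\gamma$ for all $i$, then
\[\Bigl|\sum_{i=1}^k\omega_ig_i-\log\E e^W\Bigr|\le\gamma+2^{2-k}.\]
\end{lemma}

\begin{proof}
For complex $s$ with $|s|\le2$,
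\[|\E e^{sW}-1|\le\E e^{2|W|}-1\le\tfrac12,\qquad|\E We^{sW}|\le\E\bigl[(e^{|W|}-1)e^{2|W|}\bigr]\le\tfrac12.\]
So $\psi'(s)=\E We^{sW}/\E e^{sW}$ extends holomorphically to this disc, with modulus at most $1$. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $2^{-j}$. On $[0,1]$ it is therefore within $2^{1-k}$ of a polynomial of degree less than $k$. The rule is exact on that polynomial. The remainder contributes at most $2^{1-k}$ to the rule and at most $2^{1-k}$ to $\int_0^1\psi'=\log\E e^W$. Replacing $\psi'(s_i)$ by $g_i$ costs at most $\gamma$.
\end{proof}

\begin{lemma}\label{lem:denoiser}
Let $q\propto wp$, $t>0$ and $0<\delta_1\le1/(8U\kappa)$. Suppose that $\hat m(t,\cdot)$ is uniformly within $\delta_1$ of $m_p(t,\cdot)$. Then for any $v$ we can deterministically compute $\hat m_q(t,v)$ with
\[\norm{\hat m_q(t,v)-m_q(t,v)}\le32CU\kappa\delta_1,\]
using $O(NH\log(H/\delta_1))$ calls to $\hat m$ and $NHd\polylog(H/\delta_1)$ time.
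\end{lemma}

\begin{proof}
Set $n=\lceil8H\rceil$ and $k=\lceil\log_2(4n/\delta_1)\rceil$. Telescoping gives
\[\log R_j=\sum_{i=0}^{n-1}\log\E_{X\sim p_{t,v+iu_j/n}}e^{\ip{u_j}X/n}.\]
In each term, $W=\ip{u_j}X/n$ satisfies $|W|\le1/8$, and $e^{3/8}<3/2$. The corresponding derivative is
\[\psi'(s)=\tfrac1n\ip{u_j}{m_p(t,v+(i+s)u_j/n)},\]
which $\hat m$ provides to within $U\delta_1/n$. Lemma~\ref{lem:quad} thus estimates $\log R_j$ to within $U\delta_1+n2^{2-k}\le2U\delta_1$. Exponentiating gives $\hat R_j=(1+e_j)R_j$ with $|e_j|\le\gamma:=4U\delta_1$. Note that $\kappa\gamma\le1/2$.

Write $m_j=m_p(t,v+u_j)$, $\hat m_j=\hat m(t,v+u_j)$ and $m=m_q(t,v)$. Define $\hat m_q(t,v)$ by substituting $\hat R_j$ and $\hat m_j$ into \eqref{eq:mq}. Let $a_j=c_jR_j/\sum_ic_iR_i$. Then $\sum_ja_j=1$ and $\sum_ja_j(m_j-m)=0$. Integrating the cancellation bound against $p_{t,v}$ gives $\sum_j|a_j|\le\kappa$. Now
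\[\hat m_q(t,v)-m=\frac{\sum_ja_je_j(m_j-m)+\sum_ja_j(1+e_j)(\hat m_j-m_j)}{1+\sum_ja_je_j}.\]
The denominator is at least $1/2$. Since $m_j,m\in B_d(C)$, the numerator has norm at most $2C\kappa\gamma+2\kappa\delta_1\le4C\kappa\gamma$. This gives the error bound. The number of calls is $N(nk+1)$.
\end{proof}

\subsection{Analysis of the sampler}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
The distribution proportional to $e^{\ip bx}p(dx)$ has the same support as $p$, and its denoiser is $m_p(t,v+b)$. We may therefore rename it $p$ and assume $b=0$.

Let $t_0=(\eta/(2C))^2$. Since $\delta_1\sqrt{t_0}\ge\Gamma^{-O(1)}$, a large enough $c_1$ ensures $\delta\le\delta_1\sqrt{t_0}$. Then $\hat m$ has error at most $\delta_1$ for all $t\ge t_0$. By Lemma~\ref{lem:denoiser}, $\hat m_q$ satisfies the hypothesis of Theorem~\ref{thm:base}. So we can couple the proposals $\hat X_i$ with independent $X_i\sim q$ such that $\Pr[\norm{\hat X_i-X_i}>\eta]\le\eta$.

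Consider the ideal algorithm, which uses $X_i$ in place of $\hat X_i$. On $\supp(p)$ we have $a=e^\rr/w\in[1/\rho,1]$. Hence the ideal algorithm accepts some proposal with probability at least $1-e^{-J/\rho}$, and on that event its output has law $p^\star$.

Suppose that $x\in\supp(p)$, $\hat x\in B_d(C)$ and $\norm{\hat x-x}\le\eta$. Then
\[|w(\hat x)-w(x)|\le(e^{U\eta}-1)\sum_j|c_j|e^{\ip{u_j}x}\le2\kappa U\eta\,w(x)\le w(x)/2.\]
So $w(\hat x)>0$ and $|\log w(\hat x)-\log w(x)|\le4\kappa U\eta$. Wherever $w>0$ we have $a=\exp(\min\{0,\rr-\log w\})$, which is a $1$-Lipschitz function of $\rr-\log w$. It follows that $|a(\hat x)-a(x)|\le5\kappa U\eta$.

Run the two algorithms with the same uniform variables for their acceptance decisions. They accept at the same index, with outputs within distance $\eta$, except with probability at most
\[J(\eta+5\kappa U\eta)+e^{-J/\rho}\le\epsilon^2/(8C^2).\]
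If the ideal algorithm accepts nothing, replace its output by a fresh sample from $p^\star$, so that its output has law exactly $p^\star$. All outputs lie in $B_d(C)$. The squared Wasserstein distance is therefore at most $\eta^2+4C^2\cdot\epsilon^2/(8C^2)\le\epsilon^2$.

Finally, $J=O(\rho\log\Gamma)$ and $\log(1/\delta_1)=O(\log\Gamma)$. Multiplying $J$ by the costs in Theorem~\ref{thm:base} and Lemma~\ref{lem:denoiser} gives the stated complexity.
\end{proof}

\section{Steering with low-rank rewards of any sign is tractable}\label{sec:main}

We now prove the main theorem. To treat quadratic and Lipschitz rewards together, consider
\begin{equation}\label{eq:reward}
\rr(x)=f(Lx)+\tfrac12\norm{Lx}^2-\tfrac12\norm{Mx}^2+\ip bx.
\end{equation}
Here $L\in\R^{r_+\times d}$, $M\in\R^{r_-\times d}$, $b\in\R^d$, and $f:\R^{r_+}\to\R$ is any $1$-Lipschitz function whose values we can query. Either of $r_+,r_-$ may be zero.

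\begin{theorem}[Main theorem]\label{thm:main}
There is a constant $c$ such that the following holds. Let $\rr$ be as in \eqref{eq:reward}. Let $D_+,D_-\ge1$ be known upper bounds for $\norm{Lx}$ and $\norm{Mx}$ on $\supp(p)$. Let $\epsilon\in(0,1/2)$ and $\ell=\log\bigl(dC(D_++D_-+\norm L+\norm M)/\epsilon\bigr)$. Suppose that the scores are exact or, more generally, that
\[\delta\le\exp\bigl(-c\,[\,\ell+r_++D_-^2\log(1+r_-)\,]\bigr).\]
Then we can sample from a law $\mu$ with $\WW(\mu,p^\star)\le\epsilon$ in time
\[2^{O(r_++r_-)}\Bigl(1+\frac{D_+}{\sqrt{r_+}}\Bigr)^{r_+}\Bigl(1+\frac{D_-^2}{r_-}\Bigr)^{r_-}\poly(d,D_+,D_-,\ell),\]
where a factor with exponent zero is read as $1$. If $r_-=0$, the number of score queries is at most $2^{O(r_+)}(1+D_+/\sqrt{r_+})^{r_+}D_+^2\,d\poly(\ell)$.
\end{theorem}

Taking $f=0$ and $r_-=0$ gives the improvement of \eqref{eq:old}. The other algorithmic claims of the introduction are also special cases.

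\begin{corollary}\label{cor}
Given exact scores, we can sample from $p^\star$ to within $\epsilon$ in $\WW$:
\begin{enumerate}
\item in time $2^{O(r)}\beta^r\poly(d,\beta,\log(C/\epsilon))$, if $\rr(x)=x^\top Ax+b^\top x$ with $A$ symmetric of rank $r$ and $\beta=1+C^2\norm A$;
\item in time $(2+\Lambda R)^{O(r)}\poly(d,\log(C/\epsilon))$, if $\rr(x)=F(L_0x)$ with $L_0\in\R^{r\times d}$ and $R=C\norm{L_0}$, where $F$ is $\Lambda$-Lipschitz on $B_r(R)$ and its values can be queried.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), use the spectral decomposition to write $A=\frac12L^\top L-\frac12M^\top M$ with $r_++r_-=r$. Take $f=0$ and $D_\pm=\sqrt{2\beta}$. For (2) we may assume $\Lambda>0$. Take $L=M=\Lambda L_0$, $D_\pm=1+\Lambda R$ and $f(y)=F(\Pi(y/\Lambda))$, where $\Pi$ is the projection onto $B_r(R)$.
\end{proof}

There is no conflict with the NP-hardness result of \cite{MRRa}, where $\beta$ is exponentially large. Nor does the corollary depend on receiving infinitely many digits from the oracle. By Theorem~\ref{thm:main}, every answer may be rounded to polynomially many binary places.

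To prove the theorem we build one envelope for the terms involving $L$ and one for the term involving $M$, and multiply them.

\subsection{An envelope with positive coefficients}

The first envelope is a lattice version of the Hubbard--Stratonovich transform. Rejection sampling will remove the discretization error, so the lattice can have spacing $1$ whatever the value of $\epsilon$.

\begin{lemma}\label{lem:plus}
Let $r,D\ge1$, and let $f:\R^r\to\R$ be $1$-Lipschitz. Define $S=\Z^r\cap B_r(D+\sqrt r/2)$ and
\[w_+(y)=e^r\sum_{z\in S}e^{f(z)-\norm z^2/2}\,e^{\ip zy}.\]
Then $|S|\le5^r(1+D/\sqrt r)^r$, and $1\le w_+(y)\,e^{-f(y)-\norm y^2/2}\le e^{4r}$ for all $y\in B_r(D)$.
\end{lemma}

\begin{proof}
The unit cubes centered at points of $S$ have disjoint interiors and lie in $B_r(D+\sqrt r)$. That ball has volume at most $(2\pi e/r)^{r/2}(D+\sqrt r)^r$, which gives the bound on $|S|$. Completing the square,
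\[w_+(y)\,e^{-f(y)-\norm y^2/2}=e^r\sum_{z\in S}e^{f(z)-f(y)-\norm{z-y}^2/2}.\]
A lattice point nearest to $y$ is within distance $\sqrt r/2$. It belongs to $S$ and contributes at least $e^{-\sqrt r/2-r/8}\ge e^{-r}$ to the sum. In the other direction, $s-s^2/2\le1-s^2/4$ for all real $s$. So the sum is at most
\[e\prod_{i=1}^r\sum_{j\in\Z}e^{-(j-y_i)^2/4}\le e(1+2\sqrt\pi)^r\le e^{3r}.\]
Here we bounded the sum of a unimodal function over $\Z$ by its maximum plus its integral.
\end{proof}

\subsection{An envelope with signed coefficients}

A sum of exponentials with positive coefficients is convex. If it lies between $e^{-y^2/2}$ and $\rho e^{-y^2/2}$ on $[-D,D]$, then comparing its values at $0$ and $\pm D$ gives $\rho\ge e^{D^2/2}$. Signed coefficients let us move this exponential factor from $\rho$ to $\kappa$.

\begin{lemma}\label{lem:minus}
Let $r,D\ge1$ and $n=\lceil50D^2\rceil$. In time $\binom{n+r}r\poly(n,r)$ we can compute real coefficients $c_\alpha$, indexed by $\alpha\in\Z_{\ge0}^r$ with $|\alpha|:=\sum_i\alpha_i\le n$, such that $w_-(y)=\sum_\alpha c_\alpha e^{\ip\alpha y/(8D)}$ satisfies, for all $y\in B_r(D)$,
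\[e^{-\norm y^2/2}\le w_-(y)\le3e^{-\norm y^2/2},\qquad\sum_\alpha|c_\alpha|e^{\ip\alpha y/(8D)}\le\kappa\,w_-(y),\]
where $\kappa=2e^{33D^2}\bigl(6\sqrt r(r+1)\bigr)^n=\exp(O(D^2\log(1+r)))$.
\end{lemma}

\begin{proof}
We expand the Gaussian in the variables $\xi_i=e^{y_i/(8D)}-1$. For $y\in B_r(D)$ we have $|\xi_i|\le|y_i|/(4D)$, so $\norm\xi\le1/4$. Define
\[\Phi(\zeta)=\prod_{i=1}^r\exp\bigl(-32D^2\log^2(1+\zeta_i)\bigr)=\sum_\alpha a_\alpha\zeta^\alpha.\]
This function is holomorphic on the open unit polydisc in $\mathbb C^r$, has real coefficients, and satisfies $\Phi(\xi)=e^{-\norm y^2/2}$. Since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$,
\begin{equation}\label{eq:Phi}
|\Phi(\zeta)|\le e^{32D^2}\qquad\text{for all }\zeta\in\mathbb C^r\text{ with }\norm\zeta\le1/2.
\end{equation}
Set $w_-(y)=2\sum_{|\alpha|\le n}a_\alpha\xi^\alpha$. Expanding each $\xi^\alpha$ by the binomial theorem puts $w_-$ in the required form.

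\emph{Approximation.} Apply Cauchy's estimate to $s\mapsto\Phi(s\xi)$ on the disc $|s|\le2$. By \eqref{eq:Phi}, $|\sum_{|\alpha|=j}a_\alpha\xi^\alpha|\le e^{32D^2}2^{-j}$. Summing over $j>n$ and using $50\log2>34$ gives
\[\bigl|\tfrac12w_-(y)-e^{-\norm y^2/2}\bigr|\le e^{32D^2}2^{-n}\le e^{-2D^2}\le\tfrac12e^{-\norm y^2/2}.\]

\emph{Cancellation.} The polydisc of radius $1/(2\sqrt r)$ lies in the ball of \eqref{eq:Phi}, so $|a_\alpha|\le e^{32D^2}(2\sqrt r)^{|\alpha|}$. The absolute values of the terms in the binomial expansion of $\xi^\alpha$ sum to $\prod_i(e^{y_i/(8D)}+1)^{\alpha_i}\le3^{|\alpha|}$. There are at most $(r+1)^n$ indices $\alpha$. Hence
\[\sum_\alpha|c_\alpha|e^{\ip\alpha y/(8D)}\le2e^{32D^2}\bigl(6\sqrt r(r+1)\bigr)^n\le\kappa\,w_-(y),\]
where the last step uses $w_-(y)\ge e^{-D^2/2}$.

\emph{Computation.} Each $a_\alpha$ is a product of $r$ Taylor coefficients of a single univariate function. The first $n+1$ of these take time $\poly(n)$ by power series arithmetic. We then do the binomial expansion one variable at a time. Each of the $r$ passes preserves the bound $n$ on the total degree, and replaces each monomial by at most $n+1$ monomials, which we collect.
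\end{proof}

\subsection{Combining the envelopes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rr_0(x)=\rr(x)-\ip bx$. Take $w_+$ from Lemma~\ref{lem:plus} with parameters $(r_+,D_+)$, and $w_-$ from Lemma~\ref{lem:minus} with parameters $(r_-,D_-)$. If a rank is zero, take the corresponding factor to be $1$; when $r_+=0$, $f$ is a constant and may be dropped. Put $w(x)=w_+(Lx)\,w_-(Mx)$.

Multiplying out gives a sum of exponentials with exponent vectors $L^\top z+M^\top\alpha/(8D_-)$. It is a signed envelope for $\rr_0$ with
\begin{gather*}
\rho=3e^{4r_+},\qquad\log\kappa=O(D_-^2\log(1+r_-)),\qquad H=O(D_+^2+r_++D_-^2),\\
N\le2^{O(r_++r_-)}(1+D_+/\sqrt{r_+})^{r_+}(1+D_-^2/r_-)^{r_-}.
\end{gather*}
The bound on $\kappa$ is inherited from $w_-$, because $w_+$ has positive coefficients. The bound on $H$ follows from $|\ip z{Lx}|\le(D_++\sqrt{r_+}/2)D_+$ and $|\ip\alpha{Mx}|\le nD_-$. The bound on $N$ uses $\binom{n+r}r\le(e(1+n/r))^r$.

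The exponent vectors have norm at most $(D_++\sqrt{r_+}/2)\norm L+7D_-\norm M$. On $B_d(C)$, the Lipschitz constant of $\rr_0$ is at most $\norm L+C\norm L^2+C\norm M^2$. So we can take $\log U=O(\ell+r_+)$, and then
\[\log\Gamma=O\bigl(\ell+r_++D_-^2\log(1+r_-)\bigr).\]
Theorem~\ref{thm:signed}, applied to $\rr_0$ and $b$, now gives the claimed accuracy and running time. When $r_-=0$ we may take $H=O(D_+^2+r_+)$, which gives the query bound.
\end{proof}

\section{Steering with imprecise scores is hard}\label{sec:lower}

Theorem~\ref{thm:main} asks for far more precision for negative rewards than for positive ones. We now show that every efficient algorithm must do so. Fix a reward $\rr$ on $\R^d$. Call a randomized algorithm a \emph{$\delta$-robust sampler} for $\rr$ if its output law is within $1/4$ of $p^\star$ in $\WW$, for every $p$ supported in $B_d(2)$ and every $\delta$-accurate oracle for $p$. We count its worst-case number of queries and place no limit on its computation.

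\begin{theorem}\label{thm:neg}
Let $D\ge15$, $d=\lfloor D^2/5\rfloor+1$ and $\delta=e^{-D^2/4}$. Every $\delta$-robust sampler for $\rr(x)=-D^2x_1^2/2$ on $\R^d$ makes at least $\frac15e^{(d-1)/32}$ queries.
\end{theorem}

By Theorem~\ref{thm:main} with $D_-=2D$, the same problem is solvable in time $\poly(d)$ once $\delta\le e^{-c'D^2}$, for a large enough constant $c'$. For the opposite reward $+D^2x_1^2/2$, it is solvable in time $\poly(d)$ with $\delta=1/\poly(d)$.

The same method shows that our exponent for positive rewards is optimal up to an additive constant.

\begin{theorem}\label{thm:pos}
Let $r\ge2$, $D\ge1$, $\delta\in(0,1)$ and $\ell'=\log(400/\delta)+(r+2)\log(3D)$. Suppose that $D\ge2\sqrt{\ell'}$. Every $\delta$-robust sampler for $\rr(x)=D^2\norm x^2/2$ on $\R^r$ makes at least $\frac15\bigl(D/(2\sqrt{\ell'})\bigr)^{r-1}$ queries.
\end{theorem}

For fixed $r$ and $\delta=D^{-c'}$ with $c'$ a large constant, this lower bound is $\widetilde\Omega(D^{r-1})$, while Theorem~\ref{thm:main} uses $\widetilde O(D^{r+2})$ queries.

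Both proofs add to a fixed distribution a light atom in a random direction. The atom dominates $p^\star$, but any one query is unlikely to reveal it.

\begin{lemma}\label{lem:hide}
Let $p_0$ be supported on the sphere of radius $R_0$ about the origin. Let $\theta$ be uniform on a unit sphere, and let $\theta\mapsto x_\theta\in\R^d$ be linear with $\norm{x_\theta}^2=R_0^2+2g\in[1,4]$ for some $g\in(0,1]$. Suppose that $K,\alpha,\delta>0$ satisfy:
\begin{enumerate}
\item for every $v\in\R^d$, $\ \Pr_\theta\bigl[e^{\ip v{x_\theta}}>K\,\E_{p_0}e^{\ip vX}\bigr]\le\alpha$;
\item for every $\theta$ and every $x\in\supp(p_0)$, $\ \rr(x_\theta)-\rr(x)\ge\log(400K/(g\delta))$.
\end{enumerate}
Then every $\delta$-robust sampler for $\rr$ makes at least $1/(5\alpha)$ queries.
\end{lemma}

\begin{proof}
Let $\tau=g\delta/(4K)$. Form $p^\theta$ by adding to $p_0$ an atom of weight $\tau$ at $x_\theta$ and normalizing. By (2), the tilt of $p^\theta$ by $\rr$ gives mass at least $100/101$ to $x_\theta$.

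Define an oracle $O_\theta$ as follows. It returns the score of $p_0$ whenever that is within $\delta$ of the score of $p^\theta$, and otherwise it returns the score of $p^\theta$. This oracle is $\delta$-accurate for $p^\theta$.

Fix a query, and let $(t,v)$ be the pair corresponding to it under \eqref{eq:tweedie}. Suppose that the event in (1) does not occur. Then $x_\theta$ has mass at most $\tau Ke^{-gt}$ under $p^\theta_{t,v}$. The denoisers of $p^\theta$ and $p_0$ at $(t,v)$ therefore differ by at most $4\tau Ke^{-gt}$. Since $g\lambda_t\le g(1+t)\le e^{gt}$, the scores differ by at most $4\tau K/g=\delta$. So on any fixed query, $O_\theta$ returns the score of $p_0$ with probability at least $1-\alpha$ over $\theta$.

Consider a $\delta$-robust sampler that makes at most $Q$ queries. Let $\hat X_\theta$ be its output with oracle $O_\theta$. Let $\hat X_0$ be its output with the exact oracle for $p_0$ and the same internal randomness. The queries in the second run are independent of $\theta$. By a union bound over those queries, $\Pr[\hat X_\theta\ne\hat X_0]\le Q\alpha$.

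For each $\theta$, Markov's inequality under an optimal coupling gives
\[\Pr\bigl[\norm{\hat X_\theta-x_\theta}\le1/2\bigr]\ge\tfrac{100}{101}-\tfrac14>0.7.\]
On the other hand, $\norm{x_\theta-x_{-\theta}}\ge2$, so no point is within $1/2$ of both $x_\theta$ and $x_{-\theta}$. As $\hat X_0$ is independent of $\theta$, symmetry gives $\Pr[\norm{\hat X_0-x_\theta}\le1/2]\le1/2$. Hence $Q\alpha\ge1/5$.
\end{proof}

We use two standard estimates for $\theta$ uniform on the unit sphere of $\R^n$, with $n\ge2$ and $\gamma\in(0,1]$:
\begin{equation}\label{eq:caps}
\Pr[\theta_1\ge\gamma]\le e^{-n\gamma^2/2},\qquad(\gamma/3)^n\le\Pr[\theta_1\ge1-\gamma^2/2]\le\gamma^{n-1}.
\end{equation}
The first is \cite[Lemma 2.2]{Ball}. The second concerns a cap of chordal radius $\gamma$. Its lower bound holds because the sphere has a $\gamma$-net of size at most $(3/\gamma)^n$. Its upper bound holds because the cap has no more area than a hemisphere of radius $\gamma$.

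\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $n=d-1$. Let $p_0$ be the law of $(S,V)$, where $S$ is a uniform sign and $V$ is an independent uniform point on the unit sphere of $\R^n$. For $\theta$ on that sphere, let $x_\theta=(0,2\theta)$. Then $R_0^2=2$ and $g=1$.

For $v=(v_1,v')$, the lower bound in \eqref{eq:caps} with $\gamma=1$ gives
\[\E_{p_0}e^{\ip vX}=\cosh(v_1)\,\E e^{\ip{v'}V}\ge3^{-n}e^{\norm{v'}/2}.\]
Also $\ip v{x_\theta}=2\ip{v'}\theta\le\norm{v'}/2$, except with probability at most $e^{-n/32}$. So condition (1) of Lemma~\ref{lem:hide} holds with $K=3^n$ and $\alpha=e^{-n/32}$.

Condition (2) reads $D^2/2\ge\log400+n\log3+D^2/4$. It holds because $(\frac14-\frac{\log3}5)D^2\ge0.03\cdot225>\log400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\gamma=\sqrt{\ell'}/D\in[1/D,1/2]$ and $g=\gamma^2$. Let $p_0$ be uniform on the unit sphere of $\R^r$, and let $x_\theta=\sqrt{1+2\gamma^2}\,\theta$.

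By \eqref{eq:caps}, $\E_{p_0}e^{\ip vX}\ge(\gamma/3)^re^{(1-\gamma^2/2)\norm v}$. Except with probability at most $(2\gamma)^{r-1}$, we have $\ip v\theta\le(1-2\gamma^2)\norm v$, and then
\[\ip v{x_\theta}\le(1+\gamma^2)(1-2\gamma^2)\norm v\le(1-\gamma^2/2)\norm v.\]
So condition (1) of Lemma~\ref{lem:hide} holds with $K=(3/\gamma)^r$ and $\alpha=(2\gamma)^{r-1}$. The reward gap is $D^2\gamma^2=\ell'$. Since $1/\gamma\le D$, this is at least $\log(400K/(g\delta))$, which is condition (2).
\end{proof}

\section{Conclusion}

With exact scores, a low-rank reward of polynomial magnitude and Lipschitz constant can be used for steering in polynomial time, whether or not it is convex. The difference between positive and negative quadratic rewards lies in the precision they require. At constant rank and magnitude $D^2$, positive rewards need logarithmically many bits of each score, while negative rewards need $\Theta(D^2)$ bits.

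Some gaps remain. For negative rewards of fixed rank $r$, our running time has exponent $2r+O(1)$ in $D$, which we match only up to a constant factor. We do not know whether the factor $\log(1+r_-)$ in the precision is needed. Our upper bounds also assume uniform score accuracy, which is stronger than what training provides. By Theorem~\ref{thm:neg}, an efficient algorithm for negative rewards that works with trained scores will need further assumptions, and it would be useful to find natural ones.

\appendix

\section{Steering with an exponent sublinear in the rank is hard}\label{sec:eth}

The bounds of Section~\ref{sec:lower} rely on oracle errors. Here we give a conditional lower bound for exact scores. Algorithms in this appendix are randomized Turing machines that may request any number of bits of a score. We use the theorem of Chen, Huang, Kanj and Xia \cite{CHKX}: if $k$-CLIQUE on $n$ vertices can be decided in time $h(k)n^{o(k)}$ for a computable function $h$, then the Exponential Time Hypothesis (ETH) fails. Their reduction applies equally to randomized algorithms and randomized ETH.

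\begin{theorem}
Fix a sign $\chi\in\{+1,-1\}$. Suppose that an algorithm samples within $1/4$ of $p^\star$ in $\WW$, for every $p$ supported in $B_d(C)$ and every reward $x^\top Ax$ such that $\chi A$ is rational, positive semi-definite and of rank at most $r$. Suppose that its running time is $h(r)(d+C+\norm A)^{o(r)}$ times a polynomial in the bit length of $A$, for some computable $h$. Then randomized ETH fails.
\end{theorem}

\begin{proof}
Take a simple graph on $[n]$ with at least one edge, and let $2\le k\le n$. Encode vertex $a$ by the rational unit vector
\[u(a)=\frac{(n^2-a^2,\ 2an)}{n^2+a^2}\in\R^2.\]
For $a\ne a'$ we have $\norm{u(a)-u(a')}=2n|a-a'|/\sqrt{(n^2+a^2)(n^2+a'^2)}\ge1/n$.

A \emph{configuration} selects a vertex $a_i$ for each $i\in[k]$, and an ordered pair of adjacent vertices $(a_{ij},a_{ji})$ for each $i<j$. Call it \emph{consistent} if $a_{ij}=a_i$ for all $i\ne j$. A consistent configuration exists exactly when the graph has a $k$-clique.

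Represent a configuration by a vector $x\in\{0,1\}^d$ with one indicator block per selection, and let $p$ be uniform on these vectors. Then $d\le k^2n^2$, there are at most $n^{k^2}$ configurations, and we can take $C=k$. The blocks are independent and all configurations have the same norm. So $m_p(t,v)$ is the blockwise softmax of $v$. By \eqref{eq:tweedie}, we can answer any score query in time polynomial in $d$, the length of the query and the number of bits requested.

Define a linear map $L:\R^d\to(\R^2)^k$ by its action on configurations,
\[(Lx)_i=y_i+\chi(k-1)u(a_i),\qquad y_i:=\sum_{j\ne i}u(a_{ij}),\]
each column being the contribution of the corresponding choice. Let $\Delta_i=\frac12\sum_{j\ne i}\norm{u(a_{ij})-u(a_i)}^2$. This is either zero or at least $1/(2n^2)$. We have $\ip{y_i}{u(a_i)}=k-1-\Delta_i$ and $\norm{y_i}\le k-1$. Therefore
\[\norm{(Lx)_i}^2\le4(k-1)^2-2(k-1)\Delta_i\quad\text{if }\chi=+1,\qquad\norm{(Lx)_i}^2\ge\Delta_i^2\quad\text{if }\chi=-1,\]
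with equality in both cases when $\Delta_i=0$. So $\chi\norm{Lx}^2$ takes a single value on consistent configurations, and is smaller by at least $1/(4n^4)$ on all others.

Set $A=4\chi n^4(k^2n+5)L^\top L$. It has rank at most $2k$, and its norm and bit length are $n^{O(1)}$. If there is a $k$-clique, the inconsistent configurations have total mass at most $n^{k^2}e^{-k^2n-5}\le e^{-5}$ under $p^\star$.

Run the sampler, round each coordinate to the nearest integer, and accept if the result is a consistent configuration. Without a clique we never accept. With a clique, Markov's inequality under an optimal coupling shows that we accept with probability at least $1-e^{-5}-1/4>2/3$. The total time, including the simulation of the oracle, is $h'(k)n^{o(k)}$ for a computable $h'$.
\end{proof}

\section{Omitted details from Section~\ref{sec:prelim}}\label{sec:baseproof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
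We simulate the stochastic localization process (see \cite{Mon}). Let $X\sim q$, let $(B_t)$ be an independent standard Brownian motion, and set $Y_t=X+B_t/t$. Given $(Y_s)_{s\le t}$ with $Y_t=y$, the law of $X$ is $q_{t,ty}(dx)\propto e^{-t\norm{x-y}^2/2}q(dx)$. In particular, $(Y_t)$ is a Markov process.

Set $T=4d/\eta^3$, $\delta_0=(\eta/(dC))^{c_0}$ and $k=\lceil c_2\log(dC/\eta)\rceil$, for a constant $c_2$ chosen below. Starting at $t_0$, we step from $t$ to $t'=t+h$, where $h=t/(18k^2d)$, until the time is at least $T$. This takes $K=O(k^2d\log(T/t_0))$ steps.

\paragraph{The exact transition.}
Condition on $Y_t=y$. Then $Y_{t'}=y+\sqrt h\,G/t'$, where $G=\sqrt h(X-y)+(B_{t'}-B_t)/\sqrt h$. Relative to the standard Gaussian law $\varphi$, the density of $G$ at $g$ is $\E_{q_{t,ty}}\exp(\sqrt h\ip g{X-y}-h\norm{X-y}^2/2)$. As a function of $g$, this is proportional to
\[R(g):=\E_{X\sim\nu}\,e^W,\qquad\text{where }\nu:=q_{t',t'y}\text{ and }W:=\sqrt h\ip g{X-y}.\]
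By Jensen's inequality, $\E_\varphi R\ge1$.

\paragraph{The simulated transition.}
For $\psi(s)=\log\E_\nu e^{sW}$ we have
\[\psi'(s)=\sqrt h\,\ip g{m_q(t',t'y+s\sqrt h\,g)-y},\]
which $\hat m$ provides to within $\sqrt h\norm g\delta_0$. Estimate $\log R(g)$ with the $k$-point rule of Lemma~\ref{lem:quad}, clip the estimate to $[\log\frac12,\log\frac32]$, and exponentiate. Call the result $\hat R(g)$.

Draw $g\sim\varphi$ and accept it with probability $\frac23\hat R(g)\ge\frac13$. Make up to $k$ attempts, and use $g=0$ if all fail. An accepted draw has law proportional to $\hat R\varphi$. The total variation distance between the laws proportional to $\hat R\varphi$ and $R\varphi$ is at most $\E_\varphi|\hat R-R|/\E_\varphi R$. So the simulated and exact transitions from $y$ differ in total variation by at most
\begin{equation}\label{eq:step}
\E_\varphi|\hat R-R|+(2/3)^k.
\end{equation}

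\paragraph{The error of one step.}
Let $\Xi=\E_\nu e^{3|W|}$, a function of $y$ and $g$. By Jensen's inequality and the Gaussian moment generating function,
\[\E_\varphi\Xi^k\le2\,\E_\nu e^{9k^2h\norm{X-y}^2/2}\le2\,\E_{q_{t,ty}}e^{9k^2h\norm{X-y}^2/2}.\]
For the second inequality, note that $\nu$ is $q_{t,ty}$ reweighted by a decreasing function of $\norm{X-y}$. Such a reweighting cannot raise the mean of an increasing function of $\norm{X-y}$.

Now average over the true law of $y=Y_t$. Since $X-Y_t\sim\mathcal N(0,I_d/t)$ and $9k^2h/t=1/(2d)$,
\[\E\,\Xi^k\le2\bigl(1-\tfrac1{2d}\bigr)^{-d/2}\le2\sqrt2<3.\]
If $\Xi\le3/2$, then $R\in[\frac12,\frac32]$, and Lemma~\ref{lem:quad} gives $|\hat R-R|\le\frac32(\sqrt h\norm g\delta_0+2^{2-k})$. If $\Xi>3/2$, then $|\hat R-R|\le\max\{\hat R,R\}\le\Xi\le(2/3)^{k-1}\Xi^k$. As $hd\le T/18$, the average of \eqref{eq:step} over $Y_t$ is at most
\[\tfrac32\bigl(\sqrt{hd}\,\delta_0+2^{2-k}\bigr)+3(2/3)^{k-1}+(2/3)^k\le\sqrt T\delta_0+12(2/3)^k.\]

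\paragraph{The total error.}
We initialize the simulation with $\mathcal N(0,I_d/t_0)$. By convexity and Pinsker's inequality, this is within $C\sqrt{t_0}/2=\eta/4$ of the law of $Y_{t_0}$ in total variation. Couple the exact and simulated chains maximally for as long as they agree. They ever disagree with probability at most
\[\eta/4+K\bigl(\sqrt T\delta_0+12(2/3)^k\bigr).\]
Choosing first $c_2$ and then $c_0$ large enough makes this at most $3\eta/4$. At the final time $t\ge T$, Markov's inequality gives $\Pr[\norm{Y_t-X}>\eta]\le d/(T\eta^2)=\eta/4$. We output the projection of the last simulated point onto $B_d(C)$, which cannot increase its distance to $X$. This gives the claimed coupling.

The algorithm makes at most $Kk^2=d\polylog(dC/\eta)$ calls to $\hat m$. Apart from computing the quadrature rule once, it does $O(d)$ work per call.
\end{proof}

\end{document}
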